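# The Exponential Price of Corrupted Datasets in Residual-Driven Concurrent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent learning (CL) algorithms with dynamic gains can converge in a prescribed time while switching among datasets, some of them corrupted. For data with condition number $\kappa$ and corrupted matrices of comparable size, the existing guarantee allows a corrupted fraction of order $1/\kappa$. We determine how far this can be improved by estimators that see the active dataset only through its residual. Suppose that one residual is queried per time slot, that the dataset may change in every slot, and that any $\ell$ consecutive slots contain at most $\ell/\tau_a+T_0$ corrupted ones. For $\kappa\ge2$, $T_0\ge1$ and $\tau_a\ge\tau_0>2$, the number of queries needed to halve an error bound, in the worst case over the dimension, is
$$\exp\Theta\Big(\ln(\kappa T_0)+T_0\ln\Big(1+\frac{\kappa}{\tau_a^2T_0}\Big)\Big),$$
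with constants depending only on $\tau_0$. Memory and computation are unrestricted in both bounds. We also consider locally Lipschitz, forward complete continuous-time estimators that halve the error bound by a fixed time for all dwell times. In dimension at least $\kappa/\tau_a$, their estimate must on some instance travel a distance of at least $\kappa^{-1/2}(e^{\Omega(\kappa/\tau_a^2)}-2)$, whatever gain is used.

## 1. Introduction

Concurrent learning (CL) replaces persistence of excitation by recorded data. The estimate is driven by the residual of a stored dataset, and it converges exponentially when that dataset is sufficiently rich [2]. Ochoa and Poveda [1] added two ingredients. A dynamic gain makes convergence hyperexponential (HE), or completes it in a prescribed time (PT) that does not depend on the richness. A data-querying automaton lets the algorithm switch among datasets, with uninformative or corrupted ones active for a fraction $1/\tau_a$ of dilated time, up to a burst allowance $T_0$.

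Richness still limits the corruption that is tolerated. Suppose that the rich data matrices have spectra in $[1,\kappa]$ and that the corrupted ones have norm up to $\kappa$. With unit weights, [1, Theorem 1] requires $\tau_a>\kappa+2$, and its error bound retains a term caused by the corrupted data. One may hope that normalization, momentum, filtering or a better gain would allow a constant corrupted fraction at moderate cost.

We show that this is impossible, in high dimension and under long bursts, for estimators driven by residuals. Our main result, Theorem 1, concerns one residual query per active dataset. It determines the logarithm of the optimal number of queries up to a constant factor, jointly in $\kappa$, $T_0\ge1$ and $\tau_a\ge\tau_0>2$. For $T_0=\kappa$, polynomially many queries suffice exactly when the corrupted fraction is $O(\sqrt{\ln\kappa/\kappa})$. Every fixed positive fraction below one half can then be tolerated without bias, but it costs $e^{\Theta(\kappa)}$ queries. Theorem 2 transfers the obstruction to differential equations that must work for all dwell times. There it bounds the length of the trajectory, which no dilation of time can change.

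The lower bound hides the parameter among the vertices of a product of simplices and spreads the corruption evenly over the candidates. The upper bound queries the mode of a smoothed sum of randomly drawn candidates.

Section 2 fixes the terminology, and Section 3 states the results. The proofs are in Section 4. Section 5 evaluates the bounds on one instance, and Section 6 lists what remains open.

*Related Work:* Turan et al. [3] showed that normalized subgradient descent tolerates random corruption with probability below $\cos\phi/(1+\cos\phi)$, where $\phi$ bounds the angle between the gradient and the error. For our data this threshold has order $1/\sqrt\kappa$. Theorem 2(b) is a continuous-time form of their argument, included only for comparison. Paes Leme et al. [4] treat convex losses with a common minimizer and obtain regret bounds that are additive in the total corruption. Guille-Escuret et al. [5] prove lower bounds for uncorrupted gradients that are constrained separately at each query, and our auxiliary $\Omega(\kappa)$ bound is of that kind. Breakdown points for a fixed set of Byzantine workers appear in [6]. Evidence that ill-conditioning hinders efficient robust regression from samples appears in [7]. To our knowledge, neither the exponential lower bound nor the matching upper bound was known.

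Several of our tools are borrowed. Exponential weights are standard in searching with lies [8]. Replacing a refuted hypothesis by weighted corrections comes from online learning [9], and we count the corrections by the perceptron argument. Reducing a covariance by a Gaussian tilt is the idea behind stochastic localization [10], which also inspired [4].

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathbb B$ for the closed unit ball of $\mathbb R^n$, and $\#J$ for the cardinality of $J$. The standard basis vectors are $\mathbf e_i$, and $[k]=\{1,\dots,k\}$.

*Datasets:* A dataset is a pair $(\Phi,\Psi)\in\mathbb R^{n\times n}\times\mathbb R^n$. Its *residual* at $x$ is $\mathcal R(x)=\Phi x-\Psi$.

**Definition 1.** Given $\kappa\ge2$ and a noise level $\bar d\ge0$, a dataset is *genuine* for $\theta^\star$ if
$$\Phi=\Phi^\top,\qquad I\preceq\Phi\preceq\kappa I,\qquad|\Psi-\Phi\theta^\star|\le\bar d.$$
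Otherwise it is *faulty*. It is *tampered* if it equals $(M,\theta^\star)$ with $M$ symmetric, indefinite and $\|M\|\le\kappa$. Unless stated otherwise, $\bar d=0$. □

A genuine $\Phi$ is a sum of outer products of regressors, and is sufficiently rich in the sense of [1] with level one. A tampered dataset arises from the genuine dataset $(I,\theta^\star)$ by altering only its matrix, which is the type of corruption considered in [1].

For genuine $\Phi$ we have $|\Phi\vartheta|^2\le\kappa\,\vartheta^\top\Phi\vartheta$ and $|\vartheta|^2\le\vartheta^\top\Phi\vartheta$. Hence
$$\vartheta^\top\Phi\vartheta\ge\kappa^{-1/2}|\Phi\vartheta|\,|\vartheta|\qquad\text{for all }\vartheta\in\mathbb R^n.\tag{1}$$

*Dynamic Gains:* A gain $\mu$ defines the dilated time $s=\mathcal D(t)=\int_0^t\mu$. For the gains of [1], $\mathcal D$ either grows exponentially (HE) or tends to infinity at the prescribed time (PT). The dilated average activation time condition of [1] then reads
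$$\int_{s_1}^{s_2}\mathbb I\{\text{the dataset active at }s\text{ is faulty}\}\,ds\le\frac{s_2-s_1}{\tau_a}+T_0\qquad\text{for all }s_1\le s_2.\tag{2}$$

## 3. Limits of Concurrent Learning with Switching Datasets

### 3.1. The Estimation Problem

The real-time regressor in [1] need not be exciting, and may vanish. In that case the CL law is $\dot\theta=-\mu k_{\rm r}\mathcal R_q(\theta)$, where $q$ indexes the active dataset. We keep this information pattern and allow any dynamics of the form
$$\frac{d\xi}{ds}=f\big(s,\xi,\mathcal R_{q(s)}(\theta)\big),\qquad\xi=(\theta,w),\qquad\xi(0)=\xi_0.\tag{3}$$
The internal state $w$ has any finite dimension. We assume that $f$ is continuous and locally Lipschitz in its last two arguments. We also assume forward completeness: no solution escapes at finite $s$ when the residual is replaced by a bounded measurable input.

**Definition 2.** The estimator (3) is *reliable* if there is $S<\infty$ such that $|\theta(S)-\theta^\star|\le1/2$ for every $\theta^\star\in\mathbb B$ and every signal that satisfies (2) and switches finitely often on $[0,S]$ among genuine and tampered datasets. □

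Thus $f$ and $S$ may depend on $n,\kappa,\tau_a,T_0$, but not on the dwell time.

### 3.2. The Data-Querying Model

To count queries, we hold a dataset $(\Phi_i,\Psi_i)$ during each slot $[i-1,i)$ of dilated time. A *querying estimator* chooses $x_i\in\mathbb R^n$ as an arbitrary function of the earlier answers and receives $r_i=\Phi_ix_i-\Psi_i$. For such signals, (2) is equivalent to
$$\#\{i\in J:\ (\Phi_i,\Psi_i)\text{ is faulty}\}\le\#J/\tau_a+T_0\tag{4}$$
for every set $J$ of consecutive slots. A sequence of datasets satisfying (4) is *admissible* for $\theta^\star$.

**Definition 3.** $N^\star(\kappa,\tau_a,T_0)$ is the least $N$ with the following property. In every dimension, some deterministic querying estimator makes at most $N$ queries and returns $\hat\theta$ with $|\hat\theta-\theta^\star|\le1/2$, for every $\theta^\star\in\mathbb B$ and every sequence admissible for $\theta^\star$. □

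If $\tau_a\le2$ and $T_0\ge1$, then $N^\star=\infty$. Indeed, alternating $(I,\mathbf e_1)$ and $(I,-\mathbf e_1)$ is admissible for both $\pm\mathbf e_1$.

### 3.3. Main Results

**Theorem 1.** *For every $\tau_0>2$ there are $c,C>0$ such that, for all $\kappa\ge2$, $\tau_a\ge\tau_0$ and $T_0\ge1$,*
$$e^{c\Lambda}\le N^\star(\kappa,\tau_a,T_0)\le e^{C\Lambda},\qquad\Lambda:=\ln(\kappa T_0)+T_0\ln\Big(1+\frac{\kappa}{\tau_a^2T_0}\Big).$$
*The upper bound also holds with noise $\bar d\le1/16$.* □

**Corollary 1.** *Under the same assumptions, let $\bar d\ge0$ and $R\ge|\theta^\star|$ be known. There are $N\le e^{C\Lambda}$ and a querying estimator whose output satisfies, for every admissible sequence,*
$$|\hat\theta(t)-\theta^\star|\le\max\big\{R\,2^{-\lfloor\mathcal D(t)/N\rfloor},\ 16\bar d\big\}.\qquad\square$$

**Theorem 2.** *Let $\kappa\ge2$, $\tau_a>2$ and $T_0>0$.*

*(a) If $n\ge\kappa/\tau_a$, then for every reliable estimator (3) there is an instance as in Definition 2 on which*
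$$\int_0^S\Big|\frac{d\theta}{ds}\Big|\,ds\ \ge\ \frac{\exp(2^{-20}\kappa/\tau_a^2)-2}{\sqrt\kappa}.$$

*(b) If $\tau_a\ge4\sqrt\kappa$, then in every dimension some reliable estimator travels a distance of at most $2\sqrt\kappa$ on every instance.* □

**Remark 1 (The role of bursts).** If $T_0\ge\kappa/\tau_a^2$, then $\Lambda$ has order $\ln(\kappa T_0)+\kappa/\tau_a^2$. For $T_0=\kappa$, it follows that $N^\star$ is polynomial in $\kappa$ if and only if $\tau_a=\Omega(\sqrt{\kappa/\ln\kappa})$. For fixed $\tau_a$ and $T_0$ and large $\kappa$, we get $N^\star=\kappa^{\Theta(T_0)}$. The burst allowance, which does not enter the hypotheses of [1, Theorem 1], therefore sets the degree of the polynomial. □

**Remark 2 (The cost of a prescribed time).** Corollary 1 gives PT or HE convergence for every corrupted fraction below one half, with no error term due to the corrupted data. A blow-up gain fits the required queries into a finite interval, but does not reduce their number. Likewise, the length in Theorem 2(a) is the same in the $t$ and $s$ time scales. Dividing it by the prescribed time gives a lower bound on the peak speed of the estimate. □

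**Remark 3 (Scope).** The lower bounds concern residual access. An estimator that receives whole pairs $(\Phi_i,\Psi_i)$ can, without noise, solve each system and take a majority. The hard instances may use a new dataset at every switch, and their dimension grows with $\kappa$. The estimator behind the upper bound is designed to save queries and is not computationally efficient. □

## 4. Analysis

### 4.1. The Hard Instances

Let $\kappa>4$ and $n\ge2$. For a unit vector $g$, put
$$r(x,g):=2x+\sqrt{\kappa-4}\,g,\qquad\sigma:=\frac2{\sqrt{\kappa-4}}.$$
The answer $r(x,g)$ does not involve the unknown parameter. The first lemma shows when a dataset can produce it.

**Lemma 1.** *Let $\theta\in\mathbb B$.*

*(a) If $\langle g,x-\theta\rangle\ge\sigma$, some dataset that is genuine for $\theta$ has residual $r(x,g)$ at $x$.*

*(b) If $\langle g,x\rangle\ge\sigma$ and $\langle g,\theta\rangle\ge0$, some dataset that is tampered for $\theta$ has residual $r(x,g)$ at $x$.*

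**Proof.** For $v\ne0$ and any $v'$, there is a hyperplane reflection $H$ such that $M=(|v'|/|v|)H$ maps $v$ to $v'$. This $M$ is symmetric and has norm $|v'|/|v|$. It is indefinite if $v'\ne0$.

(a) Write $r=r(x,g)$ and $\vartheta=x-\theta\ne0$. Since $2\langle x,\vartheta\rangle=|\vartheta|^2+|x|^2-|\theta|^2$, we have
$$\langle r,\vartheta\rangle\ge|\vartheta|^2+|x|^2+1.$$
By Cauchy–Schwarz, $|r|^2\le(2|x|+\sqrt{\kappa-4})^2\le\kappa(|x|^2+1)$. Therefore $(\kappa+1)\langle r,\vartheta\rangle\ge\kappa|\vartheta|^2+|r|^2$, which is equivalent to
$$\big|r-\tfrac{\kappa+1}2\vartheta\big|\le\tfrac{\kappa-1}2|\vartheta|.$$
Choose $M$ as above with $M\vartheta=r-\frac{\kappa+1}2\vartheta$. Then $\Phi=\frac{\kappa+1}2I+M$ and $\Psi=\Phi\theta$ form the required dataset.

(b) Here $|x|\ge\sigma$ and $\langle g,r+\theta\rangle>0$. Choose $M$ as above with $Mx=r+\theta$. It is indefinite, and
$$\|M\|\le2+\frac{\sqrt{\kappa-4}+1}{\sigma}=\frac{\kappa+\sqrt{\kappa-4}}2\le\kappa.\qquad\blacksquare$$

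Now let $\tau_a>2$, and fix positive integers $b,k$ with
$$k>8\tau_a,\qquad\kappa\ge64k^2b+4,\qquad n\ge bk.\tag{5}$$
Then $2\sigma\le1/(2k\sqrt b)$. Set
$$m:=\lceil\tau_a\rceil,\qquad\varepsilon:=(8\tau_a/k)^{b/3}.$$
Index the first $bk$ coordinates by $(l,j)\in[b]\times[k]$, and call $l$ the *block*. The candidate parameters are the unit vectors
$$\theta_\omega=\frac1{\sqrt b}\sum_{l=1}^b\mathbf e_{l,\omega_l},\qquad\omega\in[k]^b.$$

A coordinate $(l,j)$ is *heavy* at $x$ if $x_{l,j}\ge2\sigma$, and *light* otherwise. For a heavy coordinate,
$$\langle\mathbf e_{l,j},x-\theta_\omega\rangle\ge2\sigma\qquad\text{whenever }\omega_l\ne j.\tag{6}$$
We call $x$ *spread* if some block has at least $m$ heavy coordinates. At such a point the answers can rotate among these coordinates, and each candidate objects to at most one of them. For spread $x$, put $E(x)=\emptyset$. At every other point, a single answer suits almost all candidates.

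**Lemma 2.** *(a) If $x$ is not spread, there are a unit vector $g(x)$ and a set $E(x)\subset[k]^b$ with $\#E(x)\le\varepsilon k^b$ such that $\langle g(x),x-\theta_\omega\rangle\ge2\sigma$ for all $\omega\notin E(x)$.*

*(b) A closed ball of radius $1/2$ contains at most $\varepsilon k^b$ candidates.*

**Proof.** (a) Let $E(x)$ consist of those $\omega$ for which $(l,\omega_l)$ is heavy in more than $b/3$ blocks. Each block has at most $m-1<\tau_a$ heavy coordinates. A union bound over sets of blocks gives $\#E(x)/k^b\le2^b(\tau_a/k)^{b/3}=\varepsilon$.

Let $v\ne0$ be the sum of the basis vectors of the light coordinates, and let $g(x)=-v/|v|$. For $\omega\notin E(x)$,
$$\langle v,\theta_\omega-x\rangle\ge\tfrac23\sqrt b-2\sigma bk\ge\tfrac16\sqrt b.$$
Since $|v|\le\sqrt{bk}$ and $k>16$, we get $\langle g(x),x-\theta_\omega\rangle\ge1/(6\sqrt k)\ge1/(2k)\ge2\sigma$.

(b) Two candidates at distance at most one agree in at least $b/2$ blocks. The fraction of candidates that agree with a given one in this many blocks is at most $2^bk^{-b/2}\le\varepsilon$. ∎

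**Proposition 1.** *Assume $\tau_a>2$ and (5).*

*(a) If $T_0\ge b$ and $(N+1)\varepsilon<1$, every deterministic querying estimator with $N$ queries errs by more than $1/2$ on some admissible sequence of genuine and tampered datasets.*

*(b) For every $T_0>0$, every reliable estimator (3) travels at least $(\varepsilon^{-1}-2)/\sqrt\kappa$ on some instance.*

**Proof.** (a) Answer the query $x_i$ with $r(x_i,g_i)$, where $g_i$ is chosen as follows.

- If $x_i$ is not spread, take $g_i=g(x_i)$.
- Otherwise, let $l$ be the first block with at least $m$ heavy coordinates. We say that $l$ *serves* the slot. Take $g_i=\mathbf e_{l,j}$, where $(l,j)$ is the heavy coordinate of this block that this rule used least recently. Unused coordinates count as oldest, and ties are broken by index.

This determines $x_1,\dots,x_N$ and the output $\hat\theta$. By Lemma 2, there is $\omega\notin\bigcup_iE(x_i)$ with $|\hat\theta-\theta_\omega|>1/2$. Take $\theta^\star=\theta_\omega$. By (6), Lemma 2(a) and Lemma 1(a), each answer comes from a genuine dataset, except when the second rule uses a coordinate $(l,\omega_l)$. In those slots Lemma 1(b) supplies a tampered dataset.

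It remains to check (4). When a coordinate is used again, at least $m-1$ other coordinates of its block have been used since its previous use. Hence, if block $l$ serves $n_l$ slots of $J$, then $(l,\omega_l)$ is used at most $n_l/m+1$ times in $J$. Summing over $l$ gives at most $\#J/m+b\le\#J/\tau_a+T_0$ faulty slots.

(b) Let $N=\lceil1/\varepsilon\rceil-2$, so that $(N+1)\varepsilon<1$. We may assume $N\ge1$.

We first construct a nominal solution $\bar\xi=(\bar\theta,\bar w)$ of (3), with the residual replaced by $\bar r(s)=r(\bar\theta(s),\bar g(s))$. Time is divided into phases. A phase has as its *anchor* $x$ the value of $\bar\theta$ at its start, and it ends when $|\bar\theta-x|$ reaches $\sigma$.

- If $x$ is not spread, then $\bar g=g(x)$ throughout the phase.
- If $x$ is spread, then $\bar g$ cycles through the basis vectors of $m$ coordinates of one block that are heavy at $x$, holding each for time $T_0/N$.

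Let $S'$ be the end of phase $N$, or $S$ if that comes first. During these phases $\bar\theta$, and hence $\bar r$, is bounded. By forward completeness, $\bar\xi$ exists on $[0,S']$. The signal $\bar g$ switches finitely often there.

By Lemma 2, some $\omega$ lies outside the sets $E(x)$ of all anchors and satisfies $|\bar\theta(S')-\theta_\omega|>1/2$. Call $s$ *bad* if the second rule uses a coordinate $(l,\omega_l)$ at time $s$. An interval of length $\ell$ inside one phase contains bad time at most $\ell/m+T_0/N$. There are at most $N$ phases, so the bad times obey the bound (2).

Since $\bar\theta$ stays within $\sigma$ of the anchor, we have $\langle\bar g,\bar\theta-\theta_\omega\rangle\ge\sigma$ at times that are not bad. At bad times we have $\langle\bar g,\bar\theta\rangle\ge\sigma$ and $\langle\bar g,\theta_\omega\rangle\ge0$.

Next we approximate $\bar r$ by actual residuals. Take a partition $(s_i)$ of $[0,S']$ that contains all phase boundaries and all switching times of $\bar g$. On $[s_i,s_{i+1})$, use the dataset from Lemma 1 with $\mathcal R(\bar\theta(s_i))=\bar r(s_i)$, tampered if $s_i$ is bad and genuine otherwise. After $S'$, use $(I,\theta_\omega)$. This is an instance as in Definition 2.

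All its matrices have norm at most $\kappa$. So, for $s\in[s_i,s_{i+1})$,
$$|\mathcal R(\theta)-\bar r(s)|\le\kappa|\theta-\bar\theta(s)|+(\kappa+2)|\bar\theta(s)-\bar\theta(s_i)|.$$
The last term tends to zero uniformly with the mesh. The map $f$ is Lipschitz in its last two arguments on a compact neighborhood of the nominal data. Grönwall's inequality therefore shows that, for fine partitions, the actual solution exists on $[0,S']$ and converges uniformly to $\bar\xi$ as the mesh tends to zero.

If $S'=S$, a fine partition contradicts reliability. Thus all $N$ phases are completed, and each displaces $\bar\theta$ by $\sigma$. For a fine partition, the actual estimate travels at least $N\sigma/2\ge(\varepsilon^{-1}-2)/\sqrt\kappa$. ∎

**Remark 4.** Randomization does not evade (a) if the switching may react to the queries. Draw $\omega$ uniformly, follow the rules until the first query with $\omega\in E(x_i)$, and use $(I,\theta_\omega)$ from that slot on. For each value of the estimator's random seed, Lemma 2 bounds the success probability by $(N+1)\varepsilon$. □

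### 4.2. An Estimator That Matches the Lower Bound

Assume the hypotheses of Theorem 1 and $\bar d\le1/16$. Put
$$\rho:=2/\tau_a,\qquad T:=2T_0,\qquad\gamma:=1/(40\sqrt\kappa).$$
The estimator chooses its queries using only the directions $g_i=r_i/|r_i|$, with $g_i=\mathbf e_1$ if $r_i=0$.

A point $\theta\in\mathbb B$ is *compatible* with a transcript if some sequence admissible for $\theta$ produces that transcript. A point $p\in\mathbb B$ is a *witness* if, for every set $J$ of consecutive slots of the transcript,
$$\#\{i\in J:\ \langle g_i,x_i-p\rangle<2\gamma\}\le\rho\,\#J+T.\tag{7}$$

**Lemma 3.** *If two compatible points are more than $1/2$ apart, their midpoint is a witness.*

**Proof.** Let $\theta,\theta'$ be the points and $p$ their midpoint. In all but at most $\rho\,\#J+T$ slots of $J$, the datasets of both sequences are genuine. Consider such a slot, with query $x$ and answer $r$.

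Put $\vartheta=x-\theta$ and $\vartheta'=x-\theta'$. We may assume $|\vartheta|\ge|\vartheta'|$, so that $|\vartheta|>1/4\ge4\bar d$. There are genuine matrices $\Phi,\Phi'$ with $|r-\Phi\vartheta|\le\bar d$ and $|r-\Phi'\vartheta'|\le\bar d$. Hence
$$2\langle r,x-p\rangle=\langle r,\vartheta\rangle+\langle r,\vartheta'\rangle\ge\vartheta^\top\Phi\vartheta-2\bar d|\vartheta|\ge\tfrac12\vartheta^\top\Phi\vartheta>0.$$
In particular $r\ne0$. Also $|r|\le\frac54|\Phi\vartheta|$. By (1),
$$\langle r,x-p\rangle\ge\frac{|r|\,|\vartheta|}{5\sqrt\kappa}\ge2\gamma|r|.\qquad\blacksquare$$

It therefore suffices to force a transcript with no witness. We keep a finite set $P$ of *particles*, with positions $p_a\in\mathbb B$ and weights $\nu(a)>0$. For an integer $K\ge1$, a number $A>0$ and $0\le j\le K$, define
$$\Gamma_j(\nu,y)=\sum_{(a_1,\dots,a_K)\in P^K}\nu(a_1)\cdots\nu(a_K)\exp\Big(2Aj-A\big|y-p_{a_1}-\dots-p_{a_j}\big|^2\Big).$$
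Let $\Gamma(\nu)=\max_{j,y}\Gamma_j(\nu,y)$. The maximum exists because each $\Gamma_j(\nu,\cdot)$ is positive, continuous and vanishes at infinity. Fix a maximizer $(j,y)$, and let $\pi$ be the probability measure on $P^K$ proportional to its summands.

**Lemma 4.** *Put $B:=2/(K\gamma)^2$ and $\beta:=(1+B/A)^{-1}$.*

*(a) We have $e^{AK}\nu(P)^K\le\Gamma(\nu)\le e^{2AK}\nu(P)^K$ and $j\ge K/2$.*

*(b) For $D\subset P$, the $\pi$-probability that one of $a_1,\dots,a_j$ lies in $D$ is at most $Ke^{2A}\nu(D)/\nu(P)$.*

*(c) Let $x=y/j$. For every unit vector $g$, with $\pi$-probability at least $\beta$ some $a\in\{a_1,\dots,a_j\}$ satisfies $\langle g,x-p_a\rangle<\gamma$.*

**Proof.** (a) For every index $j'$ we have $\Gamma_{j'}\le e^{2Aj'}\nu(P)^K$. A sum of $K$ independent positions drawn from $\nu/\nu(P)$ has mean squared distance at most $K$ from its mean. Evaluating $\Gamma_K$ at that mean and applying Jensen's inequality gives $\Gamma(\nu)\ge e^{AK}\nu(P)^K$. Comparing the two bounds gives $j\ge K/2$.

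(b) By maximality over both arguments,
$$\pi(a_j=a)=e^{2A}\,\frac{\nu(a)}{\nu(P)}\cdot\frac{\Gamma_{j-1}(\nu,y-p_a)}{\Gamma(\nu)}\le e^{2A}\frac{\nu(a)}{\nu(P)}.$$
The entries $a_1,\dots,a_j$ are exchangeable under $\pi$, so a union bound finishes the proof.

(c) Let $Y=\langle g,y-p_{a_1}-\dots-p_{a_j}\rangle$. At $y$, the first derivative of $\Gamma_j$ in the direction $g$ vanishes and the second is nonpositive. This gives $\mathbb E_\pi Y=0$ and $\mathbb E_\pi(4A^2Y^2-2A)\le0$, so $\mathbb E_\pi Y^2\le1/(2A)$. By Cantelli's inequality and (a),
$$\pi(Y<j\gamma)\ge\frac{j^2\gamma^2}{j^2\gamma^2+1/(2A)}\ge\beta.$$
Finally, $Y=\sum_{l\le j}\langle g,x-p_{a_l}\rangle$, so $Y<j\gamma$ forces some summand to be below $\gamma$. ∎

We now fix the parameters. Let
$$\delta:=\tfrac12\big(1-\max\{2/\tau_0,\,1/2\}\big)\in(0,\tfrac14],\qquad K:=\max\{1,\lfloor\tau_a/4\rfloor\}.$$
Then $K\rho\le1-2\delta$ and $K\ge\tau_a/8$. Choose $A$ and a rate $\eta$ by
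$$(A,\eta):=\begin{cases}\big(2B/\delta,\ 2B/(\delta T)\big)&\text{if }B\le\delta T/2,\\[2pt]\big(T,\ \delta^{-1}\ln(2+2B/T)\big)&\text{otherwise.}\end{cases}$$
Put $\beta'=(1-\delta/2)\beta$. In both cases,
$$A\le\eta T,\qquad\eta\le C_\delta\ln(1+B/T),\qquad1-\beta'+\beta'e^\eta\ge e^{(1-\delta)\eta},\tag{8}$$
where $C_\delta$ depends only on $\delta$. The first two inequalities follow directly from the definitions. For the third, in the first case $\beta'\ge1-\delta$, and convexity gives $1-\beta'+\beta'e^\eta\ge e^{\beta'\eta}$. In the second case $\beta'\ge\beta/2=e^{-\delta\eta}$.

An *episode* starts from weights $\nu_0$, counters $h_0\equiv0$ and an empty set $D_0$ of *retired* particles. After $i$ queries of the episode, put $\nu_i(a)=\nu_0(a)e^{\eta h_i(a)}$ and proceed as follows.

1. If $\nu_i(D_i)>\frac{\delta\beta}{2K}e^{-2A}\nu_i(P)$, stop.
2. Otherwise, query the point $x$ of Lemma 4(c) for $\nu_i$, and observe the direction $g$.
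3. *Mark* each $a\notin D_i$ with $\langle g,x-p_a\rangle<\gamma$. Obtain $h_{i+1}$ by adding one to the counters of the marked particles.
4. Obtain $D_{i+1}$ by adding to $D_i$ every $a$ with $h_{i+1}(a)>\rho(i+1)+T$.

Marked particles gain weight. The queries thus concentrate on particles that are close to exhausting their burst allowance.

**Lemma 5.** *Whatever the answers, an episode stops after at least one and at most $L:=3KT/\delta$ queries. Its final retired set $D$ satisfies*
$$\nu_0(D)\ge\zeta\,\nu_0(P),\qquad\zeta:=\frac{\delta\beta}{2K}e^{-5\eta T}.$$

**Proof.** The episode cannot stop at $i=0$, since $D_0=\emptyset$. Suppose that it does not stop at $i$. By Lemma 4(b) and (c), with $\pi$-probability at least $\beta-\delta\beta/2=\beta'$ the tuple contains a particle marked in this step. The summand of such a tuple grows by a factor of at least $e^\eta$, and no summand decreases. By (8),
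$$\Gamma(\nu_{i+1})\ge\Gamma_j(\nu_{i+1},y)\ge e^{(1-\delta)\eta}\,\Gamma(\nu_i).$$
Combine this with Lemma 4(a) and $1-\delta\ge K\rho+\delta$. For every $i$ that the episode reaches,
$$\nu_i(P)\ge\exp\big(\eta\rho i+\delta\eta i/K-A\big)\,\nu_0(P).\tag{9}$$
Counters are frozen at retirement, so $h_i\le\rho i+T+1$. Hence
$$\nu_i(a)\le e^{\eta(\rho i+T+1)}\nu_0(a)\qquad\text{for all }a\in P.\tag{10}$$
Comparing (9) and (10) gives $\delta i/K\le T+1+A/\eta\le3T$, that is, $i\le L$.

At the stopping step, apply (10), the stopping rule and (9), in that order:
$$\nu_0(D)\ge\frac{\delta\beta}{2K}e^{-3A-\eta(T+1)}\nu_0(P)\ge\zeta\,\nu_0(P).\qquad\blacksquare$$

**Proposition 2.** *There is a strategy that leaves no witness after at most $L\big(1+2\ln(2L)/(\zeta\gamma^2)\big)$ queries.*

**Proof.** Start with one particle of weight one at the origin, and run episodes consecutively. After an episode with observed directions $g_1,\dots,g_\ell$, update the particles as follows.

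- A particle that has not retired keeps its position and its starting weight $\nu_0(a)$.
- A retired particle $a$ is replaced by $\ell$ children, each of weight $\nu_0(a)/(2\ell)$. Their positions are the projections onto $\mathbb B$ of $p_a-\gamma g_i$, for $i\in[\ell]$.

By Lemma 5, the total weight after $Q$ episodes is at most $(1-\zeta/2)^Q$.

Suppose that $p$ is a witness for the whole transcript. A particle $a$ that retires at step $i'$ of an episode has more than $\rho i'+T$ marks in $i'$ consecutive slots. By (7), one of those marked slots $i$ has $\langle g_i,x_i-p\rangle\ge2\gamma$. Then $\langle g_i,p_a-p\rangle>\gamma$, and so
$$|p_a-\gamma g_i-p|^2\le|p_a-p|^2-\gamma^2.$$
Projection onto $\mathbb B$ does not increase the distance to $p$.

Follow the initial particle, passing to such a child at each retirement. The squared distance to $p$ starts at most at one, so this happens at most $\gamma^{-2}$ times. The particle being followed therefore always has weight at least $(2L)^{-1/\gamma^2}$. Hence $Q\le2\ln(2L)/(\zeta\gamma^2)$. Taking $Q$ to be the least integer above this bound excludes every witness. ∎

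### 4.3. Proofs of the Main Results

**Proof of Theorem 1.** *Upper bound.* Run the strategy of Proposition 2 and return any compatible point. The true parameter is compatible, so Lemma 3 bounds the error by $1/2$.

To count the queries, we may assume $\tau_a\le\max\{\tau_0,\sqrt\kappa\}$. Indeed, lowering $\tau_a$ to that value only enlarges the set of admissible sequences, and it increases $\Lambda$ by at most one, while $\Lambda\ge\ln2$. We have
$$K\le\tau_a,\qquad B=3200\kappa/K^2\le204800\,\kappa/\tau_a^2,\qquad1/\beta\le2+B.$$
By Proposition 2, the logarithm of the number of queries is $O(\ln(\kappa T_0)+\eta T)$. By (8) and the inequality $\ln(1+\lambda z)\le\lambda\ln(1+z)$ for $\lambda\ge1$ and $z\ge0$, this is $O(\Lambda)$. All constants depend only on $\tau_0$.

*Lower bound, first term.* The first $\lfloor T_0\rfloor$ slots may all hold $(-I,0)$, whether $\theta^\star=\mathbf e_1$ or $\theta^\star=-\mathbf e_1$. Hence $N^\star>T_0$, and in particular $N^\star\ge2$.

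Next, consider an estimator that makes $1\le N\le(\kappa-4)/10$ queries in dimension $N+1$. Answer $x_i$ with $r(x_i,g_i)$, where $g_i=\pm\mathbf e_i$ is signed so that $\langle g_i,x_i\rangle\ge0$. The two points
$$\theta^\pm=-\sigma\sum_{i\le N}g_i\pm\tfrac34\mathbf e_{N+1}$$
lie in $\mathbb B$, because $N\sigma^2\le2/5$. By Lemma 1(a), both explain all the answers with genuine datasets. They are $3/2$ apart, so the estimator fails on one of them. Thus $N^\star>(\kappa-4)/10$. Together these bounds give $\ln(\kappa T_0)\le6\ln N^\star$.

*Lower bound, second term.* Put $u=\kappa/\tau_a^2$. If $u<2^{16}$, the second term of $\Lambda$ is bounded by a constant, and we are done. Otherwise, for an integer $1\le b\le2^{-16}u$, take
$$k=\Big\lfloor\tfrac18\sqrt{(\kappa-4)/b}\Big\rfloor\ge\tfrac1{16}\sqrt{\kappa/b}.$$
Then
$$\frac k{8\tau_a}\ge2^{-7}\sqrt{u/b}\ge(u/b)^{1/16}\ge2,\qquad bk\le\kappa/\tau_a.\tag{11}$$
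So (5) holds whenever $n\ge\kappa/\tau_a$.

Choose $b=\lfloor\min\{T_0,2^{-16}u\}\rfloor$. Proposition 1(a) gives
$$2\ln N^\star\ge\ln(N^\star+1)\ge\ln(1/\varepsilon)\ge\frac b{48}\ln\frac ub.$$
If $T_0\le2^{-16}u$, then $b\ge T_0/2$ and $\ln(u/b)\ge\frac12\ln(1+u/T_0)$. Otherwise, $b\ge2^{-17}u\ge2^{-17}T_0\ln(1+u/T_0)$ and $\ln(u/b)\ge1$. In both cases $\ln N^\star=\Omega(T_0\ln(1+u/T_0))$. ∎

**Proof of Corollary 1.** Suppose that $|\hat\theta-\theta^\star|\le R'$ is known and that $R'\ge16\bar d$. Translate by $\hat\theta$, and divide positions and residuals by $R'$. This preserves the matrices and condition (4), and the noise level becomes at most $1/16$. By Theorem 1, $N=\lfloor e^{C\Lambda}\rfloor$ further slots halve the bound $R'$. Start from $\hat\theta=0$ and $R'=R$, and repeat while $R'\ge16\bar d$. ∎

**Proof of Theorem 2.** (a) If $u=\kappa/\tau_a^2<2^{16}$, the claimed bound is negative. Otherwise, take $b=\lfloor2^{-16}u\rfloor\ge2^{-17}u$ and $k$ as above. By (11), $1/\varepsilon\ge2^{b/3}\ge\exp(2^{-20}u)$. Now apply Proposition 1(b).

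(b) Take
$$\frac{d\theta}{ds}=-v\,\frac{\mathcal R_q(\theta)}{\max\{|\mathcal R_q(\theta)|,1/4\}},\qquad\theta(0)=0,\qquad v=\frac1{8T_0},\qquad S=\frac{2\sqrt\kappa}v.$$
The distance traveled is at most $vS=2\sqrt\kappa$. Let $\vartheta=\theta-\theta^\star$. While $|\vartheta|\ge1/4$, inequality (1) gives $d|\vartheta|/ds\le-v/\sqrt\kappa$ on genuine datasets, and $d|\vartheta|/ds\le v$ on faulty ones. By (2), over an interval of length $\ell$ on which $|\vartheta|\ge1/4$, the change in $|\vartheta|$ is at most
$$-\frac{v\ell}{\sqrt\kappa}+2v\Big(\frac\ell{\tau_a}+T_0\Big)\le-\frac{v\ell}{2\sqrt\kappa}+\frac14.$$
Suppose that $|\vartheta(S)|>1/4$. Apply this bound from the last time at which $|\vartheta|=1/4$, or on all of $[0,S]$ if there is no such time. In either case $|\vartheta(S)|\le1/2$. ∎

## 5. Numerical Example

We evaluate Proposition 1 directly, without simulation. Let $\tau_a=3$, $k=48$, $b=300$ and $n=14{,}400$, and let $\kappa=64k^2b+4\approx4.4\times10^7$. This corresponds to regressor matrices with condition number up to about $6{,}650$. Then $\varepsilon=2^{-100}$.

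Without corruption, the iteration $x_{i+1}=x_i-2r_i/(\kappa+1)$ halves the error within $1.6\times10^7$ queries. With a corrupted fraction of one third and $T_0\ge300$, every deterministic querying estimator needs more than $10^{30}$ queries. For any $T_0>0$, every reliable estimator (3) travels more than $10^{26}$ on some instance, although the parameter lies in the unit ball.

For the same $\kappa$, the condition of [1] asks for $\tau_a$ above $4.4\times10^7$. Theorem 2(b) applies once $\tau_a\ge2.7\times10^4$, and gives a path of length below $1.4\times10^4$.

## 6. Conclusions

With one residual query per active dataset, CL can tolerate every corrupted fraction below one half, in prescribed time and without bias. Theorem 1 gives the worst-case cost up to a constant factor in the exponent, for fractions bounded away from one half. For bursts of length $T_0=\kappa$, the fraction of order $1/\kappa$ allowed in [1] can be raised to order $\sqrt{\ln\kappa/\kappa}$ with polynomially many queries, and no further.

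Three questions remain open: the sharp constant in the exponent, the exact dependence on a small dimension $n$, and the query complexity when each dataset can be probed several times before a switch.
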